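# Oriented Trees with Label-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree-reweighted (TRW) bound on the log partition function can be written in terms of conditional entropies, with one weight for each root and each directed edge. We ask whether these weights may depend on the value of the child, so that each label of a variable chooses its own parents. Convexity, the unconstrained dual and the convergent local updates of the oriented tree method all survive this change. For the upper bound to survive, the weights seen by every configuration must dominate a distribution over oriented forests. We prove that this condition is sufficient exactly on cactus graphs. On an arbitrary graph, normalized weights satisfying it violate the bound by at most $1+\log 2$ per variable, whatever the degrees, alphabets and potentials, and a loss linear in the number of variables does occur. A large class of weights incurs no loss. The resulting pairwise bounds improve on optimally weighted TRW, and are exact on models where every conditional entropy decomposition of width $n/8$ has error $\Omega(n)$.

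## 1 Introduction

Many upper bounds on the partition function of a graphical model are obtained by replacing the entropy with a larger concave function of local marginals. The best known example is the TRW bound of Wainwright et al. [17], which averages the entropies of spanning trees. Conditional entropy decompositions [7], weighted mini-buckets [12, 14] and fractional covers [9] extend the idea to larger regions. In all these methods a local entropy is multiplied by a single number.

A single number can be too coarse. One neighbor of a variable may be the best predictor of its first label, and another the best predictor of its second label. A tree must give the variable one parent for both labels, and a mixture of trees can only average these choices.

The usual form of TRW, based on mutual information, does not suggest a remedy. The oriented form of Globerson and Jaakkola [8] does. It is a sum of conditional entropies, and a conditional entropy is a sum over the labels of the child in which *each term* is concave. Every term can therefore be given its own weight. The difficulty is that the trees now vary with the configuration being summed over, so the averaging argument behind the TRW bound no longer applies.

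Here we study when the bound nevertheless holds. We first identify a class of weights that always give a bound, and determine when they improve on the best TRW bound. Our main results concern the natural cut condition, which characterizes the valid constant weights. With label-dependent weights it remains necessary, it is sufficient if and only if no two cycles of the graph share an edge, and on every graph it is sufficient up to an additive term linear in the number of variables. We then extend the TRW-GP algorithm of [8] to the new weights, and give examples separating the new bounds from the earlier ones.

## 2 The Label-Weighted Formulation

Let $G=(V,E)$ be a connected graph with $n$ vertices. Each variable $x_i$ takes finitely many values, at least two, which we call labels. A pairwise model has partition function

$$Z(\theta)=\sum_x \exp\Big(\sum_{i\in V}\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j)\Big).$$

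Logarithms are natural. We write $\mathcal C(G)$ for the set of pseudomarginals $\mu=(\mu_i,\mu_{ij})$ in which each distribution $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. The marginals of a joint distribution $p$ are denoted by $\mu^p$.

To treat roots and edges together, add a vertex $\circ$ carrying a constant variable. The possible parents of $i$ are $N^+(i)=N(i)\cup\{\circ\}$, and $\mu_{i|\circ}=\mu_i$. The share of label $a$ in $H(X_i|X_j)$ is

$$h_{i|j}(a)=-\sum_b\mu_{ij}(a,b)\log\mu_{i|j}(a|b).$$

It is non-negative, and it is concave in $\mu$ because $u\log(u/v)$ is jointly convex. Given weights $\rho_{i|j}(a)\ge0$, define

$$H_\rho(\mu)=\sum_{i}\sum_{j\in N^+(i)}\sum_a\rho_{i|j}(a)\,h_{i|j}(a),\qquad 
B(\rho,\theta)=\max_{\mu\in\mathcal C(G)}\ \theta\cdot\mu+H_\rho(\mu). \tag{1}$$

This is a concave maximization for every $\rho$. When the weights are the root and directed edge probabilities of a random oriented spanning tree, it is the TRW problem in the form given in [8]. We denote the minimum of $B(\rho,\theta)$ over these weights by $B_{TRW}(\theta)$.

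We call $\rho$ *normalized* if $\sum_j\rho_{i|j}(a)=1$ for all $i$ and $a$.[^1] The *deficit* of $\rho$ is

$$\Delta(\rho)=\sup_\theta\ [\log Z(\theta)-B(\rho,\theta)],$$

and $\rho$ is *valid* if $\Delta(\rho)\le 0$.

**Lemma 2.1:** *$\Delta(\rho)=\max_p\,[H(p)-H_\rho(\mu^p)]$, where $p$ ranges over all joint distributions.*

**Proof:** The inequality $\le$ follows from $\log Z(\theta)=\max_p[\theta\cdot\mu^p+H(p)]$. Conversely, for a strictly positive $p$ take $\theta=-\nabla H_\rho(\mu^p)$. By concavity $\mu^p$ attains the maximum in Eq. (1), so $\log Z(\theta)-B(\rho,\theta)\ge H(p)-H_\rho(\mu^p)$. Continuity covers the remaining $p$. $\square$

[^1]: Dependence on the label of the parent adds nothing for normalized weights. If $\sum_j\rho_{i|j}(x_i,x_j)=1$ for all $x$, varying $x_j$ alone shows that $\rho_{i|j}$ does not depend on it.

## 3 Ordered Weights and Specific Information

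The quality of $j$ as a parent for label $a$ of $i$ is measured by the *specific information* [20]

$$s_{i|j}(a)=D_{KL}\big[\mu_{j|i}(\cdot|a)\,\big\|\,\mu_j\big].$$

Its mean under $\mu_i$ is $I(X_i;X_j)$, it vanishes for $j=\circ$, and Bayes' rule gives

$$h_{i|j}(a)=\mu_i(a)\Big(\log\frac1{\mu_i(a)}-s_{i|j}(a)\Big). \tag{2}$$

For $A\subseteq N(i)$ let $I_{\max}(i;A)=\sum_a\mu_i(a)\max_{j\in A}s_{i|j}(a)$, where the empty maximum is zero. If $\mu=\mu^p$, then

$$I_{\max}(i;A)\le I(X_i;X_A), \tag{3}$$

since data processing gives $s_{i|j}(a)\le D_{KL}[p(x_A|a)\,\|\,p(x_A)]$ for every $j\in A$.

Fix an ordering of $V$, and let each label of each vertex put weight one on a single parent, which is either $\circ$ or an earlier neighbor. We call such weights *elementary*. Convex combinations of elementary weights, possibly with different orderings, are called *ordered*. They include all TRW weights. Let $B_{ord}(\theta)$ be the minimum of $B(\rho,\theta)$ over ordered weights, and define

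$$\Gamma(\mu)=\max_{\text{orderings}}\sum_i I_{\max}\big(i;\{j\in N(i): j\text{ precedes }i\}\big),\qquad 
\Gamma_0(\mu)=\max_{\text{spanning trees }T}\sum_{ij\in T}I(X_i;X_j).$$

The second quantity is the weight of the Chow–Liu tree [5], and $\Gamma\ge\Gamma_0$.

**Theorem 3.1:** *Ordered weights are valid, so that $\log Z(\theta)\le B_{ord}(\theta)\le B_{TRW}(\theta)$. Suppose that for some optimal TRW weights the maximizer $\mu^*$ in Eq. (1) is unique. Then $B_{ord}(\theta)<B_{TRW}(\theta)$ if and only if $\Gamma(\mu^*)>\Gamma_0(\mu^*)$.*

**Proof:** By Eq. (2) and linearity in $\rho$,

$$\min_{\rho\text{ ordered}}H_\rho(\mu)=\sum_iH(X_i)-\Gamma(\mu). \tag{4}$$

For $\mu=\mu^p$ this is at least $H(p)$, by Eq. (3) and the chain rule. Lemma 2.1 then gives validity.

By the minimax theorem, $B_{ord}(\theta)$ is the maximum over $\mathcal C(G)$ of $\theta\cdot\mu+\sum_iH(X_i)-\Gamma(\mu)$. The same holds for $B_{TRW}(\theta)$ with $\Gamma_0$ in place of $\Gamma$. Any maximizer of the latter function also maximizes Eq. (1) for the optimal TRW weights, so it equals $\mu^*$. Since $\Gamma\ge\Gamma_0$, the two maxima agree exactly when $\Gamma(\mu^*)=\Gamma_0(\mu^*)$. $\square$

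## 4 The Cut Condition

A configuration $x$ determines ordinary arc weights $\rho(x)=(\rho_{i|j}(x_i))$. We say that $\rho$ satisfies the *cut condition* if

$$\sum_{i\in S}\ \sum_{j\in N^+(i)\setminus S}\rho_{i|j}(x_i)\ \ge\ 1\qquad\text{for all }x\text{ and all nonempty }S\subseteq V. \tag{5}$$

By a theorem of Edmonds ([6], see also [15, Ch. 52]), these inequalities hold for a given $x$ if and only if $\rho(x)$ dominates a convex combination of spanning trees of $V\cup\{\circ\}$ directed away from $\circ$. Such trees are the oriented spanning forests of $G$. Thus constant weights satisfying Eq. (5) are valid. It is tempting to expect the same in general, but this depends on the graph. Recall that a *cactus* is a connected graph in which no edge lies on two cycles.

**Theorem 4.1:**

1. *Valid weights satisfy the cut condition.*
2. *If $G$ is a cactus, all weights satisfying the cut condition are valid.*
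3. *If $G$ is not a cactus, there are weights with three labels per variable that satisfy the cut condition and are not valid.*

To see the first part, fix $x$ and $S$, and let $x'$ differ from $x$ exactly on $S$. Put $p(x)=\delta$ and $p(x')=1-\delta$. Only arcs entering $S$ contribute to $H_\rho(\mu^p)$, which therefore equals $\delta\log(1/\delta)$ times the left side of Eq. (5), plus $O(\delta)$. Since $H(p)=\delta\log(1/\delta)+O(\delta)$, letting $\delta\to0$ gives Eq. (5).

The second part is proved in App. A. The third rests on the following example.

### 4.1 A Counterexample on Four Vertices

Consider the complete graph on $Y,U,P,Q$ without the edge $YU$. Each label puts weight $1/2$ on each of two parents:

- All labels of $Y$ and of $U$ use $(\circ,Q)$.
- Label 1 of $P$ uses $(Q,U)$. Its other labels use $(Q,Y)$.
- Label 1 of $Q$ uses $(\circ,P)$. Its other labels use $(Y,U)$.

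To verify Eq. (5) we show that, in any configuration, two arcs enter every nonempty $S$. If $Q\notin S$, both arcs into $Y$ or both arcs into $U$ enter $S$, unless $S=\{P\}$, in which case both arcs into $P$ do. If $Q\in S$, it suffices to find two arc-disjoint paths from $\circ$ to $Q$. When $x_Q\ne1$ these pass through $Y$ and through $U$. When $x_Q=1$, one is the arc $\circ\to Q$, and the other passes through $Y$ or $U$ and then $P$.

Now take the distribution on four configurations shown below. For each vertex, the table lists the conditional probabilities of its label given each of its two parents.

| $(x_Y,x_U,x_P,x_Q)$ | $p(x)$ | $Y$ | $U$ | $P$ | $Q$ | product |
|---|---|---|---|---|---|---|
| $(0,0,0,0)$ | $1-3\delta$ | $1-3\delta,\ 1$ | $1-2\delta,\ 1$ | $1,\ 1$ | $1,\ \frac{1-3\delta}{1-2\delta}$ | $(1-3\delta)^2$ |
| $(1,1,1,2)$ | $\delta$ | $3\delta,\ 1$ | $2\delta,\ 1$ | $\frac12,\ \frac12$ | $\frac23,\ 1$ | $\delta^2$ |
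| $(1,0,2,1)$ | $\delta$ | $3\delta,\ 1$ | $1-2\delta,\ 1$ | $1,\ \frac23$ | $\delta,\ \frac12$ | $(1-2\delta)\delta^2$ |
| $(1,1,2,2)$ | $\delta$ | $3\delta,\ 1$ | $2\delta,\ 1$ | $\frac12,\ \frac23$ | $\frac23,\ 1$ | $\frac43\delta^2$ |

The value $H_\rho(\mu^p)$ is the expectation of $-\frac12\log$ of the last column. Hence

$$H(p)-H_\rho(\mu^p)=\frac\delta2\log\frac{4(1-2\delta)}3, \tag{6}$$

which equals $\frac1{32}\log\frac76>0$ at $\delta=1/16$. App. B embeds this example in an arbitrary graph that is not a cactus.

### 4.2 The Size of the Deficit

Although the cut condition does not ensure validity, it cannot fail by much. Under Eq. (5) the product $\prod_{i,j}\mu_{i|j}(x_i|x_j)^{\rho_{i|j}(x_i)}$ is at most the probability of $x$ under some forest distribution. A union bound over forests then bounds the deficit by the logarithm of their number, which is about $n\log n$ on a dense graph. The next theorem removes the dependence on the graph.

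**Theorem 4.2:** *Let $\rho$ satisfy the cut condition, and let $R=\max_{i,a}\sum_j\rho_{i|j}(a)$. Then for all $\theta$,*

$$\log Z(\theta)\le B(\rho,\theta)+n\log(2eR). \tag{7}$$

*In particular, the supremum of $\Delta(\rho)$ over all graphs on $n$ vertices, all alphabets and all normalized weights satisfying the cut condition lies between $\lfloor n/4\rfloor\frac1{32}\log\frac76$ and $n(1+\log2)$.*

The upper bound is proved in App. C, by comparison with a Poisson branching process. For the lower bound, take independent copies of the example in Section 4.1. Make any remaining variables constant with root weight one, and connect the graph by edges of weight zero.

Eq. (7) is a computable bound in its own right. In Section 7 we show that it can be much tighter than every ordered bound.

## 5 The Convex Dual and Local Updates

We now show how to compute $B(\rho,\theta)$. In this section all weights are strictly positive. This can be arranged by adding a small constant to them, which does not increase the deficit and changes $B$ arbitrarily little.

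For a positive vector $r$ indexed by labels, define

$$\Psi_r(\phi)=\max_\nu\sum_a\nu(a)\big(\phi(a)-r(a)\log\nu(a)\big),$$

where $\nu$ ranges over distributions. The maximizer is $\mu(a)=\exp\big((\phi(a)-t)/r(a)-1\big)$, where the normalizer $t$ solves a monotone scalar equation. For constant $r$ we recover $\Psi_r(\phi)=r\log\sum_a e^{\phi(a)/r}$. Substituting $\phi=t+r(1+\log\mu)$ shows that every distribution $\nu$ satisfies

$$\Psi_r(\phi)=\sum_a\nu(a)\big(\phi(a)-r(a)\log\nu(a)\big)+D_r[\nu\|\mu], \tag{8}$$

where

$$D_r[\nu\|\mu]=\sum_ar(a)\Big(\nu(a)\log\frac{\nu(a)}{\mu(a)}-\nu(a)+\mu(a)\Big).$$

Each summand of $D_r$ is non-negative.

As in [8], the dual variables divide each edge potential between its two orientations, $\beta_{j|i}+\beta_{i|j}=\theta_{ij}$. This leaves one unconstrained table per edge. The dual objective is

$$\mathcal F_D(\beta)=\sum_i\Psi_{\rho_{i|\circ}}\Big(\theta_i+\sum_{j\in N(i)}\lambda_{j|i}\Big),\qquad \lambda_{j|i}(x_i)=\Psi_{\rho_{j|i}}\big(\beta_{j|i}(x_i,\cdot)\big).$$

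Denote the maximizers in these expressions by $\mu_i$ and $\mu_{j|i}(\cdot|x_i)$. They need not be consistent. Applying Eq. (8) at both levels gives, for every $\nu\in\mathcal C(G)$,

$$\mathcal F_D(\beta)-\theta\cdot\nu-H_\rho(\nu)=\sum_iD_{\rho_{i|\circ}}[\nu_i\|\mu_i]+\sum_i\sum_{j\in N(i)}\sum_{a}\nu_i(a)\,D_{\rho_{j|i}}\big[\nu_{j|i}(\cdot|a)\,\|\,\mu_{j|i}(\cdot|a)\big]. \tag{9}$$

Thus $\mathcal F_D(\beta)\ge B(\rho,\theta)$ for every $\beta$.

The function $\mathcal F_D$ is a maximum of functions affine in $(\beta,\rho)$, so it is jointly convex. Optimizing the ordered weights for a given list of orderings is therefore a convex program. By Carathéodory's theorem, some list of at most $|E|+1$ orderings already gives a bound no larger than $B_{TRW}(\theta)$.

To update an edge $ij$, form its two joint distributions $f=\mu_i\mu_{j|i}$ and $f'=\mu_j\mu_{i|j}$. Let $\eta$ be the smallest entry of $\rho_{i|\circ},\rho_{j|\circ},\rho_{i|j},\rho_{j|i}$, and set

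$$\beta_{j|i}\leftarrow\beta_{j|i}+\frac\eta2\log\frac{f'}{f},\qquad \beta_{i|j}\leftarrow\beta_{i|j}-\frac\eta2\log\frac{f'}{f}. \tag{10}$$

For constant weights this is the TRW-GP update.

### 5.1 Convergence Proof

**Lemma 5.1:** *The update in Eq. (10) decreases $\mathcal F_D$ by at least $-2\eta\log\sum_{x_i,x_j}\sqrt{ff'}\ge0$.*

**Proof:** If $\eta\le\min_ar(a)$, then $D_r\ge\eta D_{KL}$. Eq. (8) therefore gives

$$\Psi_r(\phi+u)-\Psi_r(\phi)\le\max_\nu\big(\nu\cdot u-\eta D_{KL}[\nu\|\mu]\big)=\eta\log\sum_a\mu(a)e^{u(a)/\eta}.$$

Hence $\lambda_{j|i}(x_i)$ increases by at most $\eta\log\sum_{x_j}\mu_{j|i}\sqrt{f'/f}$. A second application shows that the $i$th term of $\mathcal F_D$ increases by at most $\eta\log\sum\sqrt{ff'}$. The same holds for the $j$th term, and the other terms do not change. $\square$

**Lemma 5.2:** *If the edges are updated cyclically, $\mathcal F_D$ decreases to $B(\rho,\theta)$. The maximizer in Eq. (1) is unique, and the marginals converge to it.*

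**Proof:** Take $\nu$ uniform in Eq. (9). Since $\mathcal F_D$ does not increase, all entries of the $\mu_i$ and $\mu_{j|i}$ stay bounded away from zero. The decreases in Lemma 5.1 are summable, so the increments in Eq. (10) tend to zero.

Up to additive constants, each argument of $\Psi_r$ equals $r(1+\log\mu)$ and so stays in a compact set. The change in the marginals per step therefore also tends to zero. It follows that $f-f'\to0$ on every edge, and any limit point defines some $\nu\in\mathcal C(G)$.

Along the corresponding subsequence the right side of Eq. (9) tends to zero. Hence $\lim\mathcal F_D=\theta\cdot\nu+H_\rho(\nu)\le B(\rho,\theta)$, and the limit equals $B(\rho,\theta)$. Finally, Eq. (9) applied to any maximizer shows that the whole sequence converges to that maximizer. $\square$

## 6 Relation to Previous Work

The oriented entropy, the splitting of edge potentials and the ratio update are due to Globerson and Jaakkola [8]. Section 5 follows their construction, with $\Psi_r$ replacing the closed form log-sum-exp.

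The closest bounds are conditional entropy decompositions [7], the Hölder bounds of Liu and Ihler [12] and Ping et al. [14], and fractional covering bounds [9]. Their weights are attached to variables and regions, and are shared by all labels. The same is true of the adaptive counting numbers in [11, 13]. Our ordered weights use the chain rule in the same way as [7].

Dependence on values has appeared in other forms. Context-specific independence [3] lets the relevant parents of a variable depend on the values of its other parents. The fractional free energy for permanents [4] weights the two values of a binary variable differently. Wexler and Geiger [19] obtain upper bounds by applying Jensen's inequality inside the sum over configurations. Hölder's inequality with variable exponents holds up to a constant factor [10], which is similar in spirit to Eq. (7). We are not aware of an earlier study of the weights in Eq. (1), or of a counterpart to Theorems 4.1 and 4.2.

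Comparing sources label by label through specific information is the idea of Williams and Beer [20], and Eq. (3) is standard in that literature. Lemma C.1 below is known: it is the spanning tree case of an entropy bound of Anari et al. [2]. The gluing in App. A resembles the graph cover interpretation of the Bethe entropy [16].

## 7 Analytical Demonstration

We compare the bounds on three families of models. The last two use hard constraints, so that $\theta$ takes the values $0$ and $-\infty$. The upper bounds above still apply, since they follow from inequalities between entropies.

**Ising grids.** Color a square grid of size at least $3\times3$ as a checkerboard, and define binary pseudomarginals $\mu^*$ as follows. Black variables are uniform. Given that a black variable equals 0, a horizontal neighbor equals 1 with probability $1/8$, and a vertical neighbor with probability $3/8$. Given that it equals 1, the two probabilities are exchanged.

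Let $\rho$ come from the uniform distribution over oriented spanning trees, and let $\theta=-\nabla H_\rho(\mu^*)$. This is an Ising model with fields, and $\mu^*$ is the maximizer in Eq. (1), unique by Lemma 5.2. All edges have the same mutual information $I$. All TRW entropies therefore agree at $\mu^*$, which shows that $\rho$ is optimal among TRW weights.

The two specific informations at a black vertex are about $0.048$ and $0.038$, and $I$ is their average. In row-by-row order every vertex after the first contributes at least $I$ to $\Gamma(\mu^*)$. A black vertex with both a left and an upper neighbor contributes the larger of the two values. Thus $\Gamma(\mu^*)>\Gamma_0(\mu^*)$, and Theorem 3.1 gives $B_{ord}<B_{TRW}$. By continuity this holds on an open set of Ising models.

**Sources and readers.** A *reader* is a variable whose label $(k,v)$ consists of a pointer to one of $d$ designated neighbors and a value in $\{1,\dots,q\}$. Its value is constrained to equal that of the neighbor it points to. For each $x_k$ only one label with pointer $k$ is allowed. By concavity of $-t\log t$, any $\mu$ respecting the constraints therefore satisfies

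$$\sum_{k,v}h_{i|k}(k,v)\le H(\text{pointer of }i)\le\log d. \tag{11}$$

Let $G$ be bipartite and $d$-regular. Put unconstrained *sources* with $q$ values on one side and readers on the other, so that $\log Z=\frac n2\log(dq)$.

Say that a bound has *width $w$* if it maximizes over a set containing all true marginals, and replaces the entropy by at least a convex combination of sums $\sum_iH(X_i|X_{A_i})$ with $i\notin A_i$ and $|A_i|\le w$. This covers hypertree reweighting and the bounds of [7, 9, 12, 14] with regions of at most $w+1$ variables.

**Lemma 7.1:** *In this model $B_{ord}=\log Z$, whereas every bound of width $w$ is at least $\log Z+n\big(\frac12-\frac wd\big)\log q$.*

On $K_{n/2,n/2}$, width $n/8$ thus leaves an error of at least $\frac n4\log q$, while a pairwise label-weighted bound is exact.

**Readers on a tournament.** Let $n\equiv3\pmod4$ be prime, and orient $K_n$ as the quadratic residue tournament. Let every vertex be a reader whose pointer ranges over its $d=(n-1)/2$ in-neighbors. Let $\rho$ give the label $(k,v)$ weight $2/3$ on parent $k$ and weight $1/3$ on $\circ$.

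These weights satisfy the cut condition. Either some vertex of $S$ points outside $S$, or $S$ contains a directed cycle and hence at least three vertices.

**Lemma 7.2:** *Let $n\to\infty$ with $\log n=o(\log q)$. Then both $\log Z$ and the bound in Eq. (7) equal $(\frac13+o(1))\,n\log q$, whereas*

$$B_{ord}\ge\big(\tfrac12-o(1)\big)\,n\log q,\qquad B_{TRW}\ge(1-o(1))\,n\log q.$$

Both lemmas are proved in App. D.

## 8 Conclusions

We have shown that the weights of the oriented tree free energy may depend on the label of the child, with no loss of convexity or of convergent local updates. The cut condition then characterizes the valid weights exactly on cactus graphs. On all other graphs it does so up to an additive term, which for normalized weights is $\Theta(n)$ in the worst case.

We do not have an exact description of the valid weights on a general graph, and the two constants in Theorem 4.2 are far apart. We also do not know the complexity of optimizing over all orderings, or over all weights satisfying the cut condition. One tractable case is when each label divides a unit weight between $\circ$ and one designated neighbor. The condition then says that every directed cycle carries root weight at least one, and a violated constraint can be found by a shortest cycle computation. Our comparisons are analytical, and the size of the improvement on practical models remains to be measured.

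## A Sufficiency on Cactus Graphs

Let $G$ be a cactus, let $\rho$ satisfy Eq. (5), and let $\mu=\mu^p$. We show that $H_\rho(\mu)\ge H(p)$.

For $A\subseteq V$ define

$$\gamma_i(A)=\min_a\sum_{j\in N^+(i)\setminus A}\rho_{i|j}(a).$$

This function is non-negative and non-increasing in $A$. Labels at different vertices can be chosen independently, so Eq. (5) says that $\sum_{i\in S}\gamma_i(S)\ge1$ for all nonempty $S$.

For $\mu_i(a)>0$ and $0\le t<\log(1/\mu_i(a))$, let $A_i(a,t)=\{j\in N(i):s_{i|j}(a)>t\}$. Give the pairs $(a,t)$ the measure $\mu_i(a)\,dt$, and let $m_i(A)$ be the measure of those with $A_i(a,t)=A$. Eq. (2) implies $s_{i|j}(a)\le\log(1/\mu_i(a))$, and so

$$\sum_Am_i(A)=H(X_i),\qquad \sum_{A\ni j}m_i(A)=I(X_i;X_j)=\sum_{A\ni i}m_j(A). \tag{12}$$

Eq. (2) also shows that $h_{i|j}(a)$ is $\mu_i(a)$ times the length of $\{t:j\notin A_i(a,t)\}$. Therefore

$$H_\rho(\mu)\ge\sum_i\sum_Am_i(A)\gamma_i(A). \tag{13}$$

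For a cycle $C$ and a vertex $i$ with neighbors $j,k$ on $C$, let $c_{C,i}=\sum_{A\ni j,k}m_i(A)$. Let $c_C=\min_{i\in C}c_{C,i}$. We claim that

$$\sum_i\sum_Am_i(A)\gamma_i(A)\ \ge\ \sum_i\sum_Am_i(A)-\sum_{ij\in E}\sum_{A\ni j}m_i(A)+\sum_Cc_C \tag{14}$$

for all non-negative $m$ satisfying the balance equations $\sum_{A\ni j}m_i(A)=\sum_{A\ni i}m_j(A)$. These $m$ form a rational polyhedral cone, and both sides are continuous and positively homogeneous. We may therefore assume that $m$ is integral.

Create $m_i(A)$ tokens of type $(i,A)$, each with one half-edge toward every $j\in A$. For each cycle $C$, choose at each of its vertices $c_C$ tokens having both half-edges along $C$, and join them into $c_C$ copies of $C$. No half-edge is used twice, because the cycles of $G$ are edge-disjoint. The balance equations allow the remaining half-edges to be matched along the edges of $G$.

The resulting graph contains $\sum_Cc_C$ edge-disjoint cycles, so its cycle space has at least that dimension. Its number of components equals the number of vertices, minus the number of edges, plus the dimension of the cycle space. This is at least the right side of Eq. (14).

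Now take one component, and let $S$ be the set of vertices of $G$ having a token in it. Every token $(i,A)$ of the component has $A\subseteq S$. The sum of $\gamma_i(A)$ over these tokens is thus at least $\sum_{i\in S}\gamma_i(S)\ge1$. Summing over components proves Eq. (14). With Eqs. (12) and (13) we obtain

$$H_\rho(\mu)\ge\sum_iH(X_i)-\sum_{ij\in E}I(X_i;X_j)+\sum_Cc_C. \tag{15}$$

It remains to compare the right side with $H(p)$. Write $\mathcal T(S)=\sum_{i\in S}H(X_i)-H(X_S)$. Submodularity of entropy gives $\mathcal T(S\cup S')\ge\mathcal T(S)+\mathcal T(S')$ when $|S\cap S'|=1$. Hence $\mathcal T(V)$ is at least the sum of $\mathcal T$ over the blocks of $G$, which are bridges and cycles.

A bridge contributes its mutual information. For a cycle $C$, let $i$ attain $c_C$ and let $j,k$ be its neighbors on $C$. Applying the same superadditivity to the path $C\setminus i$, and then Eq. (3), gives

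$$\mathcal T(C)=\mathcal T(C\setminus i)+I(X_i;X_{C\setminus i})\ \ge\sum_{uv\in E(C\setminus i)}I(X_u;X_v)+I_{\max}(i;\{j,k\}).$$

Moreover $I_{\max}(i;\{j,k\})=I(X_i;X_j)+I(X_i;X_k)-c_C$. Thus $\mathcal T(V)\ge\sum_{ij\in E}I(X_i;X_j)-\sum_Cc_C$, and Eq. (15) yields $H_\rho(\mu)\ge H(p)$.

## B Graphs That Are Not Cacti

If two cycles of $G$ share an edge, then $G$ contains two vertices $P,Q$ joined by three internally disjoint paths. At least two of the paths have interior vertices. Form four connected classes: the interior of the first such path (class $Y$), the interior of the second (class $U$), the vertex $P$ together with the interior of the third path (class $P$), and the vertex $Q$ alone.

Give every vertex in a class a copy of the corresponding variable from Section 4.1, and make all other variables constant. Unused labels are added so that each variable has three. Assign weights as follows:

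- Both directions of each path edge within a class get weight one.
- Each arc between two vertices of the example is placed on the path edge joining the two classes.
- Each root weight of the example is placed on one vertex of its class.
- Vertices outside the classes get root weight one. All other weights are zero.

The weights in Section 4.1 that depend on a label are those of $Y\to P$, $U\to P$ and the arcs into $Q$. These arcs still end at the vertices $P$ and $Q$ themselves.

If $S$ contains an outside vertex or splits a class, an arc of weight one enters it. Otherwise $S$ is a union of classes, and Eq. (5) reduces to the condition already verified for the example. The added arcs contribute zero to $H_\rho(\mu^p)$, and $H(p)$ is unchanged. Hence Eq. (6) still holds, and the weights are not valid.

## C Bounding the Deficit

**Lemma C.1:** *Let $\tau$ be a convex combination of indicator vectors of spanning trees of a connected loopless multigraph, and let $v_e>0$ for each edge. Then $\prod_ev_e^{\tau_e}\le\sum_T\prod_{e\in T}\tau_ev_e$, where $T$ ranges over spanning trees.*

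**Proof:** By continuity we may take $\tau$ in the relative interior of the spanning tree polytope. It is then the vector of edge marginals of a distribution $\pi(T)\propto\prod_{e\in T}y_e$ with $y>0$ [18, Theorem 3.3].

Let $b_e$ be the signed incidence vectors with one vertex deleted. Put $L=\sum_ey_eb_eb_e^\top$ and $z_e=\sqrt{y_e}\,L^{-1/2}b_e$. By the matrix tree theorem, $\pi(T)=\det(z_e:e\in T)^2$ and $\tau_e=\|z_e\|^2$. Hadamard's inequality gives $\pi(T)\le\prod_{e\in T}\tau_e$. The arithmetic-geometric mean inequality gives $\prod_ev_e^{\tau_e}\le\sum_T\pi(T)\prod_{e\in T}v_e$. Combining the two proves the lemma. $\square$

We now prove Eq. (7). By Lemma 2.1 and continuity, it suffices to bound $H(p)-H_\rho(\mu)$ for strictly positive $p$ and $\mu=\mu^p$. Define

$$g(x)=\prod_i\prod_{j\in N^+(i)}\mu_{i|j}(x_i|x_j)^{\rho_{i|j}(x_i)},$$

so that $H_\rho(\mu)=-\mathbb E_p\log g$.

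Fix $x$. By the cut condition there is a convex combination $\tau\le\rho(x)$ of spanning trees directed away from $\circ$. In particular $\sum_j\tau_{i|j}=1$ for each $i$. Regard every arc as a separate undirected edge of a multigraph on $V\cup\{\circ\}$, and give the arc $j\to i$ the value $v=\mu_{i|j}(x_i|x_j)/\mu_i(x_i)$. Since probabilities are at most one, Lemma C.1 gives

$$g(x)\ \le\ \prod_i\mu_i(x_i)\prod_ev_e^{\tau_e}\ \le\ \prod_i\mu_i(x_i)\sum_T\prod_{e\in T}\rho_e(x)\,v_e.$$

The value $v$ is the same for the two directions of an edge of $G$. We may therefore merge parallel edges and direct each $T$ away from $\circ$. This gives

$$g(x)\le\sum_{\vec T}\ \prod_{j\to i\in\vec T}c_{i|j}(x_i,x_j),\qquad c_{i|j}(a,b)=\big(\rho_{i|j}(a)+\rho_{j|i}(b)\big)\,\mu_{i|j}(a|b), \tag{16}$$

where $\vec T$ ranges over spanning trees directed away from $\circ$, and $\rho_{\circ|i}=0$.

The point of Eq. (16) is that its terms are proportional to the probabilities of disjoint events in a single random experiment. Fix $\kappa>0$, and start a branching process from one individual at $\circ$. For every arc $j\to i$ and label $a$, an individual at $j$ with label $b$ has an independent Poisson number of children at $i$ with label $a$, with mean $\kappa\,c_{i|j}(a,b)$.

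Consider the event that the whole population consists of one individual at each vertex, with labels $x$ and genealogy $\vec T$. Its probability is

$$\kappa^ne^{-\kappa\Lambda(x)}\prod_{j\to i\in\vec T}c_{i|j}(x_i,x_j),\qquad \Lambda(x)=\sum_i\sum_{j\in N^+(i)}\sum_ac_{i|j}(a,x_j).$$

These events are disjoint for distinct pairs $(x,\vec T)$. Eq. (16) therefore implies $\sum_x\kappa^ne^{-\kappa\Lambda(x)}g(x)\le1$, and Gibbs' inequality gives

$$H(p)\le H_\rho(\mu)-n\log\kappa+\kappa\,\mathbb E_p\Lambda.$$

Finally,

$$\mathbb E_p\Lambda=\sum_i\sum_{j\in N^+(i)}\mathbb E_p\big[\rho_{i|j}(X_i)+\rho_{j|i}(X_j)\big]\le2nR.$$

Choosing $\kappa=1/(2R)$ yields $H(p)\le H_\rho(\mu)+n\log(2eR)$.

## D The Reader Models

**Proof of Lemma 7.1:** Put the sources first with root weight one, and let the label $(k,v)$ of a reader use parent $k$. These weights are elementary. Eq. (11) gives $B(\rho,\theta)\le\frac n2\log q+\frac n2\log d=\log Z$, and validity gives equality.

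For the second claim, evaluate the competing bound at the uniform distribution on allowed configurations. The pointers and source values are then independent and uniform, and $\sum_iH(X_i)=\log Z+\frac n2\log q$.

Fix $i$ and a set $A\not\ni i$ with $|A|\le w$. Let $K$ consist of the pointers of all readers other than $i$. Since $X_i$ is independent of $K$, we have $I(X_i;X_A)\le I(X_i;X_A|K)$. Given $K$, the variables $X_A$ reveal the values of at most $w$ sources. If $i$ is a source, it is among them with probability at most $w/d$. If $i$ is a reader, it points to one of them with probability at most $w/d$. In both cases $I(X_i;X_A)\le\frac wd\log q$. Summing over $i$ proves the claim. $\square$

**Proof of Lemma 7.2:** The weights are normalized, and Eq. (11) gives

$$B(\rho,\theta)\le\tfrac n3\log(dq)+\tfrac{2n}3\log d.$$

The bound in Eq. (7) is therefore at most $\frac n3\log q+n\log(2ed)$.

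We use the fact that every ordering of the quadratic residue tournament has at most $\frac12\binom n2+O(n^{3/2}\log n)$ forward arcs [1, Theorem 9.1.1].

Remove vertex-disjoint directed triangles until none is left. The remaining $t$ vertices form a transitive tournament. Order them transitively, order the other vertices so that at least half of the arcs among them are forward, and concatenate the two lists in the better of the two ways. This gives at least $\frac12\binom n2+\frac12\binom t2$ forward arcs, so $t=o(n)$.

Let the pointers follow the triangles, and choose the other pointers arbitrarily. The pointer graph has at least $(n-t)/3$ components, and each may take any common value. Hence $\log Z\ge(\frac13-o(1))\,n\log q$, which proves the first claim.

For the lower bounds, define $\mu\in\mathcal C(G)$ with uniform singleton marginals as follows. On an arc $k\to i$, the pointer of $i$ is independent of $X_k$. The value of $i$ equals that of $k$ if the pointer is $k$, and is independent and uniform otherwise. Then $\theta\cdot\mu=0$ and $\sum_iH(X_i)\ge n\log q$.

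For an in-neighbor $k$ of $i$, the specific information $s_{i|k}(a)$ is $\log q$ if $a$ points to $k$, and zero otherwise. For an out-neighbor it is $\frac1d\log q$ for every $a$. A vertex with $\ell$ earlier in-neighbors thus contributes at most $\frac{\ell+1}d\log q$ to $\Gamma(\mu)$. Since $\binom n2=nd$, the bound on forward arcs gives $\Gamma(\mu)\le(\frac12+o(1))\,n\log q$. Eq. (4) now gives the bound on $B_{ord}$.

Every edge has mutual information $\frac1d\log q$, so $\Gamma_0(\mu)=2\log q$. This gives the bound on $B_{TRW}$. $\square$
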